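# Optimal Layer Clustering for Multi-Layer Networks under Arbitrary Sparsity Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layers of a multi-layer network can share a community structure and still differ greatly in their numbers of edges. For the sparsity heterogeneous mixture multi-layer stochastic block model, Wang, Li and Zhang (2026) proved a polynomial error rate for layer clustering, assuming balanced layer groups and a bound on the ratio of the extreme sparsity levels. We show that neither restriction is needed. With $N$ nodes, $L$ layers and bounded structural constants, it suffices that every group contains $C(N+L)$ edges in expectation, and below this order consistency is impossible in general. The error probability of each layer is then exponentially small in its own expected number of edges, with the optimal constant for sparse layers. The bound is attained in polynomial time when the groups have independently drawn communities, and under an additional condition for arbitrary communities. We also obtain a necessary and sufficient condition for consistency and a sharp threshold for exact recovery.

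## 1 Introduction

A multi-layer network records $L$ kinds of interaction among the same $N$ nodes. When a few community structures recur across the layers, the first task is to find which layers belong together. Their densities can be a poor guide. In trade data, for instance, a rare product and a common one may follow the same pattern of partners.

Jing et al. (2021) introduced the mixture multi-layer stochastic block model, in which the layers of a group are identically distributed. For two groups and $L=O(N)$, Lyu, Li and Xia (2023) identified the minimax exponent of the layer clustering error as a Chernoff information. Their algorithm attains it when all edge probabilities have a common order $\rho$ with $\rho LN\gtrsim\log^6N$, under spectral conditions. Pensky (2025) allowed the connection matrices to vary within a group, under a common sparsity factor, and proved perfect clustering when $\rho N(N\wedge L)$ and $\rho N\sqrt L$ exceed powers of $\log N$. Outside the network setting, Lyu, Chen and Gu (2024) clustered Bernoulli mixtures with individual scale parameters that are balanced across the classes.

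Wang, Li and Zhang (2026), hereafter WLZ, gave each layer its own sparsity level $\rho_l$. Their main result (Theorem 3.2) bounds the layer clustering error in this model, called SH-MMSBM. It requires balanced groups, an eigengap and a warm start. For bounded structural constants, its sparsity condition forces
$$\frac{\rho_{\max}}{\rho_{\min}}\lesssim\frac{\rho_{\min}N(L\wedge N)}{\log^4(L\vee N)}.\tag{1.1}$$
In particular, the ratio is $O(N)$. Their error bound is polynomial and carries the factor $(\rho_{\max}/\rho_{\min})^2$.

This leaves open whether heterogeneity itself limits recovery. Consider two groups of $N$ layers each, with independently drawn communities. Let half of the first group have $\rho_l=1/2$, and let all other layers have $\rho_l=\omega_N/N^2$, where $\omega_N\to\infty$ arbitrarily slowly. The sparsity ratio is nearly $N^2$, and one dense layer has more edges than the entire second group. None of the results above applies. We show that these layers can be clustered consistently in polynomial time.

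We make three contributions.

(1) We give a polynomial-time procedure that, outside an exponentially unlikely event, misclassifies layer $l$ with probability at most a constant times $e^{-(1-\epsilon)I_l}$. The information $I_l$ does not depend on the sparsity of any other layer. For independently drawn communities, the only condition on the sparsity levels and group sizes is $N^2\sum_{l:g_l=m}\rho_l\ge C(N+L)$ for each group $m$.

(2) Without computational constraints, we prove the same bound for arbitrary communities, growing numbers of groups and communities, and vanishing separation. The hypotheses of WLZ imply the single hypothesis of this result.

(3) We prove lower bounds that match the exponent and the order $N+L$.

Section 2 describes the model and the procedure, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Materials.

**Notation.** For a matrix $X$, $\|X\|$ is the operator norm, $\|X\|_F$ is the Frobenius norm, and $\|X\|_1$ is the sum of the absolute entries. The cut norm is
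$$\|X\|_\square=\max_{x,y\in\{\pm1\}^N}x^\top Xy=\max_{\|y\|_\infty\le1}\|Xy\|_1.$$
The clustering error is $\operatorname{err}(g,\hat g)=\min_\Pi L^{-1}\#\{l:g_l\ne\Pi(\hat g_l)\}$, where $\Pi$ ranges over permutations of the labels.

## 2 Methodology

### 2.1 SH-MMSBM and Scale-Free Representation

There are $M\ge2$ groups. Group $m$ has a symmetric baseline matrix $P_m=Z_mB_0^{(m)}Z_m^\top$ with entries in $[0,1]$ and largest entry one. Here $Z_m$ is a membership matrix with at most $K\le N$ communities. Layer $l$ has a label $g_l\in[M]$, a sparsity level $\rho_l\in(0,1]$, and a symmetric adjacency matrix with independent entries
$$A_l(i,j)\sim\operatorname{Bernoulli}\big(\rho_lP_{g_l}(i,j)\big),\qquad i\le j.$$
The layers are independent, and only $M$ and $K$ are known. Labels and memberships are fixed unless we say otherwise. Put $\mathcal L_m=\{l:g_l=m\}$ and $\gamma_m=\sum_{l\in\mathcal L_m}\rho_l^2$.

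Let $e$ range over the pairs $i\le j$, and define
$$s_m=\sum_eP_m(e),\qquad p_m(e)=\frac{P_m(e)}{s_m},\qquad\lambda_l=\rho_ls_{g_l},\qquad\Lambda_m=\sum_{l\in\mathcal L_m}\lambda_l.$$
Thus $\lambda_l$ is the expected number of edges in layer $l$, and the distribution $p_m$ describes where the edges of group $m$ fall. In matrix form we use $Q_m=P_m/\|P_m\|_1$ and $n_l=\|A_l\|_1$, so that $\mathbb EA_l=(\mathbb En_l)Q_{g_l}$.

For distributions $p$ and $q$, let
$$H(p,q)=\|\sqrt p-\sqrt q\|_2,\qquad J_s(p,q)=1-\sum_ep(e)^{1-s}q(e)^s,\qquad J(p,q)=\sup_{0<s<1}J_s(p,q).$$
The quantity $J$ is the Chernoff–Hellinger divergence of Abbe and Sandon (2015). Since $J_s$ is nonnegative and concave in $s$, and $J_{1/2}=H^2/2$, we have $H^2/2\le J\le H^2$. The *information* of layer $l$ is
$$I_l=\lambda_l\min_{m\ne g_l}J(p_{g_l},p_m).$$

### 2.2 Probe Clustering and Refinement

The procedure has two stages. A pilot estimates $p_1,\dots,p_M$, and a refinement classifies each layer.

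Alon and Naor (2006) gave a deterministic polynomial-time algorithm that finds, for any matrix $X$, sign vectors with $x^\top Xy\ge c_0\|X\|_\square$. Here $c_0\in(0,1]$ is an absolute constant. We write $\operatorname{AN}(X)$ for the value found. If $X$ is positive semidefinite, one of $x,y$ also maximizes the quadratic form over sign vectors within the factor $c_0$.

We use this algorithm to *deflate* a matrix $X$. Put $d=MK$ and $X_0=X$. For $j=1,\dots,d+1$, let $(x_j,y_j)$ be its output on $X_{j-1}$ and let $a_j=x_j^\top X_{j-1}y_j$. Stop if $a_j=0$, and otherwise set
$$X_j=X_{j-1}-a_j^{-1}X_{j-1}y_jx_j^\top X_{j-1}.$$
Let $k\le d$ minimize $a_{k+1}$. We call $y_1,\dots,y_k$ the *pivots* of $X$ and write $\operatorname{Def}(X)=X-X_k$. This is Wedderburn's rank reduction (Chu, Funderlic and Golub, 1995), with cut-norm pivoting in the spirit of Frieze and Kannan (1999). The use of the cut norm for sparse networks follows Guédon and Vershynin (2016). For $\ell_1$ estimation of a single low-rank distribution, see Jain and Orlitsky (2020).

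A *feature* is a pair $f=(x,y)$ of sign vectors. Its value on layer $l$ is $v_l(f)=x^\top A_ly/n_l$, with $0/0=0$. For a partition of the layers into cells $\mathcal S_1,\dots,\mathcal S_M$, define
$$\bar A_a=\frac{\sum_{l\in\mathcal S_a}A_l}{\sum_{l\in\mathcal S_a}n_l},\qquad V(f)=\sum_a\sum_{l\in\mathcal S_a}n_l\{v_l(f)-x^\top\bar A_ay\}^2.\tag{2.1}$$
With the weights $n_l$, noise contributes only $O(N+L)$ to $V(f)$, uniformly in $f$ and in the sparsity levels. Dense layers therefore cannot mask a sparse group. For fixed $x$, $V(x,\cdot)$ is a positive semidefinite quadratic form, so we restrict $x$ to a short list of *probes*.

Some probes come from the wedge matrix $W$. It has zero diagonal, and $W_{ij}$ counts the pairs $(l,k)$ for which the neighbors of node $k$ in layer $l$ are exactly $i$ and $j$. It is a truncated version of the bias-adjusted sum of squares of Lei and Lin (2023).

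**Algorithm 1 (pilot).**

1. Let $\mathcal X$ contain $\mathbf 1$ and the pivots of $W$ and of every $A_l$. If an initial node embedding $\hat U$ is available, add the sign vectors $\operatorname{sign}(u-t\mathbf 1)$ for all its columns $u$ and all $t\in\mathbb R$.
2. For $t=0,\dots,T$, where $T=\binom M2$:
   - Represent layer $l$ by $(v_l(f_1),\dots,v_l(f_t))$. Among these points, choose $M$ centers that minimize the $n_l$-weighted sum of squared distances to the nearest center. This defines $M$ cells and, by (2.1), a function $V_t$. For $t=0$, all layers lie in one cell.
   - Take as probes $\mathcal X$ and the pivots of $\bar A_1,\dots,\bar A_M$. For each probe $x$, maximize $V_t(x,\cdot)$ within the factor $c_0$. Let $f_{t+1}$ be the best feature found.
3. Select the round with the smallest $V_t(f_{t+1})$, and put $\hat Q_a=\operatorname{Def}(\bar A_a)$ for its cells.
4. Output $\hat p_a$, the normalized positive part of the upper triangle of $\hat Q_a$ (uniform if that part vanishes). Also output the labels $\tilde g_l=\arg\min_a\operatorname{AN}(A_l-n_l\hat Q_a)$.

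The refinement uses two small constants $\tau,\eta$, which depend only on a target accuracy $\epsilon$ and are fixed in Lemma A.1. Define
$$\operatorname{LR}(A;p,q)=\sum_{e:\,p(e)+q(e)>0}A(e)\log\frac{(1-\tau)p(e)+\tau q(e)}{(1-\tau)q(e)+\tau p(e)}.$$
This is a robust likelihood ratio in the tradition of Huber (1965) and Birgé (1984). It involves no estimate of $\rho_l$.

**Algorithm 2 (refinement).** Run the pilot on all layers, and put $\hat H_a=\min_{a'\ne a}H(\hat p_a,\hat p_{a'})$. Then, for each layer $l$:

1. Run the pilot without layer $l$. Try to order its output $q_1,\dots,q_M$ so that $H(q_a,\hat p_a)\le3\eta\hat H_a$ for all $a$.
2. If this succeeds and some $a$ has $\operatorname{LR}(A_l;q_a,q_{a'})>0$ for all $a'\ne a$, set $\hat g_l=a$. Otherwise set $\hat g_l=\tilde g_l$.

The leave-one-out scheme follows Gao et al. (2018), whose rate for degree-corrected block models is likewise an average of individual exponentials. For fixed $M$ and $K$, the whole procedure uses polynomially many operations in $N$ and $L$.

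## 3 Theoretical Results

### 3.1 Assumptions and Propositions

The two assumptions below are needed only for the polynomial-time results.

**Assumption 1.** For a constant $\zeta\in(0,1)$:

1. in every row of every $P_m$, the average entry is at least $\zeta$ times the largest entry;
2. $\|Q_m-Q_{m'}\|_1\ge\zeta$ for $m\ne m'$.

Part 1 holds if all communities have at least $\zeta N$ nodes. Applying it to a row containing the entry one, and then to every row, gives $\|P_m\|_1\ge\zeta^2N^2$ by symmetry. Moreover,
$$H(p_m,p_{m'})\ge\|p_m-p_{m'}\|_1/2\ge\|Q_m-Q_{m'}\|_1/8\ge\zeta/8.$$
Hence $I_l\asymp\lambda_l\asymp N^2\rho_l$.

**Assumption 2** (with constant $C$). At least one of the following holds.

(a) For each $m$ there is $z_m\in[-1,1]^N$ with $\|Q_mz_m\|_1\ge\zeta$ and $\|Q_kz_m\|_1\le1/C$ for all $k\ne m$.

(b) $N^2\gamma_{\min}\ge C(1+\sqrt\Gamma+\Gamma/N)$, where $\Gamma=\sum_l\min(1,N\rho_l)^2$.

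(c) An initializer is available whose output, on the full data and after deletion of any one layer, satisfies $\|\hat U-U\|\le1/4$ for some $U$ with at most $MK$ orthonormal columns whose span contains the columns of every $P_m$.

Case (a) does not involve the sparsity levels. Case (c) is the warm start of WLZ, required also after one deletion.

**Proposition 3.1.** *Let $N\to\infty$, and fix $M$ and any $C$.*

1. *Let the $B_0^{(m)}$ be fixed nonconstant matrices. Draw the memberships independently over nodes and groups, with fixed positive community probabilities. Then Assumptions 1 and 2(a) hold with probability tending to one, for some $\zeta$ not depending on $C$.*
2. *Assumption 2(b) holds eventually if $\gamma_{\min}\asymp\gamma_{\max}$ and $N^2\gamma_{\min}\to\infty$. It holds with probability tending to one if the $\rho_l$ are deterministic, $\Gamma\to\infty$, and the labels are i.i.d. with fixed positive probabilities.*

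To compare with WLZ, let $U_Z\Sigma V_Z^\top$ be the compact singular value decomposition of $[Z_1,\dots,Z_M]$, with rank $r$ and condition number at most $\kappa$. Write $P_m=U_Z\Sigma\mathring B_m\Sigma U_Z^\top$. Their Assumption 1, with the mode-3 rank $M$ that their decomposition presupposes, gives
$$\Big\|\sum_mt_m\mathring B_m\Big\|_F\ge b\|t\|_2\qquad(t\in\mathbb R^M).\tag{3.1}$$
With $L_{\min}=\min_m|\mathcal L_m|$, their Theorem 3.2 also assumes
$$\frac{\rho_{\min}\gamma_{\min}^{1/2}NL_{\min}^{1/2}}{\rho_{\max}^{3/2}(L\vee N)^{1/2}L^{1/2}}\gtrsim\frac{\kappa^4r^{5/2}\log(\kappa r)}b\log^2(L\vee N)\log^{1/2}L.\tag{3.2}$$

**Proposition 3.2.** *Under (3.1), Assumption 1 holds with $\zeta=\min\{(\kappa^2r)^{-1},b^2(\kappa^2r)^{-2}\}$. If (3.2) also holds, then*
$$L_{\min}\min_lI_l\gtrsim\frac{\rho_{\max}}{\rho_{\min}}M^3r^3(L\vee N)\log^4(L\vee N).$$

### 3.2 Main Theorems

**Theorem 3.1 (Layer clustering in polynomial time).** *For every $\epsilon\in(0,1)$ there is $C=C(M,K,\zeta,\epsilon)$ with the following property. Suppose Assumptions 1 and 2 hold and*
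$$N^2\min_m\sum_{l\in\mathcal L_m}\rho_l\ge C(N+L).\tag{3.3}$$
*Then there are an event $\mathcal E$ of probability at least $1-Ce^{-N}$ and a random permutation $\Pi$ such that the output of Algorithms 1 and 2 satisfies*
$$\mathbb P\big(\mathcal E,\ \Pi(\hat g_l)\ne g_l\big)\le(M-1)e^{-(1-\epsilon)I_l}\qquad\text{for every }l\in[L].\tag{3.4}$$
*In case (c), $\mathcal E$ is further intersected with the event that the initializer succeeds.*

In cases (a) and (b), averaging over the layers gives
$$\mathbb E\operatorname{err}(g,\hat g)\le\frac{M-1}L\sum_le^{-(1-\epsilon)I_l}+Ce^{-N}.$$
Condition (3.3) replaces (1.1). It has no logarithmic factor, and it can only become easier when a layer is made denser. The proof uses $\operatorname{rank}(P_m)\le K$ but not the block structure. It therefore also covers node degree heterogeneity compatible with Assumption 1, an extension raised by WLZ.

For balanced groups with a common sparsity $\rho$, case (b) reads $N\rho\sqrt L\ge C'$. Up to a logarithmic factor, Lei, Zhang and Zhu (2024) showed that this order is necessary for efficient community detection in a model whose layers cancel on averaging, assuming the low-degree conjecture. This suggests that Assumption 2 cannot simply be dropped for efficient procedures. It can be dropped if computation is unrestricted.

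**Theorem 3.2 (Layer clustering in general).** *Put $D_*=L\log M+MN\log(2K)+MK^2\log(2NL)$. For every $\epsilon\in(0,1)$ there is $C_\epsilon$, depending only on $\epsilon$, with the following property. If*
$$\min_m\sum_{l\in\mathcal L_m}I_l\ge C_\epsilon D_*,\tag{3.5}$$
*then Algorithm 2, with the exhaustive-search pilot of Section A.5, satisfies (3.4) with $\mathbb P(\mathcal E)\ge1-e^{-D_*}$.*

We may take $K\le r$, so that $D_*\lesssim Mr^2(L\vee N)$. By Proposition 3.2, the hypotheses of WLZ imply (3.5) with a factor $(\rho_{\max}/\rho_{\min})\log^4(L\vee N)$ to spare. Under those hypotheses, Theorem 3.2 recovers all labels exactly with probability $1-\exp\{-c\log^4(L\vee N)\}$, for large $L\vee N$.

**Theorem 3.3 (Lower bounds).**

1. *For $\epsilon\in(0,1)$ there is $c_\epsilon>0$ as follows. Let $p_1,\dots,p_M$ and $\lambda_1,\dots,\lambda_L$ be known, with all $\lambda_lp_m(e)\le1$. Let the labels be i.i.d. uniform, and give layer $l$ the edge probabilities $\lambda_lp_{g_l}(e)$. Call $l$ sparse if $\lambda_l\max_{m,e}p_m(e)\le\epsilon/19$. For a sparse layer, the two error probabilities of any test between groups $m$ and $m'$ sum to at least $c_\epsilon e^{-(1+\epsilon)\lambda_lJ(p_m,p_{m'})}$. With $J_*=\min_{m\ne m'}J(p_m,p_{m'})$, every estimator satisfies*
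$$\mathbb P\big(L\operatorname{err}(g,\hat g)\le R_*/2\big)\le M!\,e^{-R_*/8},\qquad R_*=\frac{c_\epsilon}M\sum_{l\ \mathrm{sparse}}e^{-(1+\epsilon)\lambda_lJ_*}.$$

2. *For $m=1,2$, let $P_m(i,j)=(1+\theta\sigma_i^{(m)}\sigma_j^{(m)})/(1+\theta)$, with $\theta\in(0,1]$ and independent uniform signs. Assign the layers of a set $\mathcal S$, all with $\rho_l\le1/2$, to these two groups by fair coins. Let any remaining layers belong to other, fixed groups. If $x=2\theta^2N\sum_{l\in\mathcal S}\rho_l\le1/2$, every estimator satisfies*
$$\mathbb P\big(L\operatorname{err}(g,\hat g)\le|\mathcal S|/4\big)\le\sqrt x/2+M!\,e^{-|\mathcal S|/8}.$$

Part 1 shows that the exponent in (3.4) is optimal for sparse layers. Under Assumption 1, it also rules out consistency with $O(L)$ edges in total. Part 2 shows that groups with $o(N)$ edges cannot be separated in general. If the layers of a group are known to share one density, as in Lyu, Li and Xia (2023), edge counts carry information and a larger exponent may be possible. SH-MMSBM offers no such information.

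**Corollary 3.1.** *Consider the model of Theorem 3.3(1), with $p_m$ and $\lambda_l$ unknown. Let $N,L\to\infty$ with $M,K,\zeta$ fixed. Suppose Assumption 1 holds, Assumption 2(a) holds eventually for every $C$, and $\sum_l\min(\lambda_l,N)/N\to\infty$.*

1. *Consistent layer clustering is possible if and only if $L^{-1}\sum_le^{-\lambda_l}\to0$. In that case Algorithms 1 and 2 achieve it.*
2. *If $\sum_le^{-(1-\epsilon)\lambda_lJ_*}\to0$, these algorithms recover all labels with probability tending to one. If $\sum_le^{-(1+\epsilon)\lambda_lJ_*}\to\infty$ and $\log L=o(N^2)$, every estimator fails to do so with probability tending to one.*

## 4 Conclusion

The ratio of the extreme sparsity levels does not limit layer clustering in SH-MMSBM. Once every group has enough edges to be learned, each sparse layer can be classified with the same exponent as if the edge distributions were known.

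Our guarantees are theoretical. The constant in Theorem 3.1 grows rapidly with $MK$, and we have not tested the procedure numerically. Whether (3.5) suffices in polynomial time for independent communities with growing $M$ and $K$ remains open. We also prove no computational lower bound for unbalanced groups in case (b).

## Supplementary Materials

### A.1 Proofs of the Propositions

*Proof of Proposition 3.1.* Fix $m$. A symmetric nonconstant matrix has two different columns, say columns $k$ and $k'$ of $B_0^{(m)}$. Let $\pi_k,\pi_{k'}$ be the probabilities of these communities, and put $z_m=Z_m(\pi_{k'}e_k-\pi_ke_{k'})$. By the law of large numbers, $Z_m^\top z_m/N\to\pi_k\pi_{k'}(e_k-e_{k'})$ and $Z_{m'}^\top z_m/N\to0$ for $m'\ne m$, in probability. Hence $\|Q_mz_m\|_1$ has a positive limit and $\|Q_{m'}z_m\|_1\to0$. This gives Assumptions 2(a) and 1(2). All communities have linear size, which gives Assumption 1(1).

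In part 2, the first claim follows from $\Gamma\le MN^2\gamma_{\max}$. For the second, $N^2\gamma_m\ge\sum_{l\in\mathcal L_m}\min(1,N\rho_l)^2$. This sum has mean proportional to $\Gamma$ and variance at most $\Gamma$, so Chebyshev's inequality applies. ∎

*Proof of Proposition 3.2.* Let $\mathring Z=[Z_1,\dots,Z_M]$. Since $\|\mathring Z\|_F^2=MN$, its smallest nonzero singular value satisfies $\sigma_r^2\ge MN/(\kappa^2r)$. If $v$ is the indicator of a community of size $h$, then $\sigma_r^2h\le\|\mathring Z^\top v\|_2^2\le Mh^2$. So $h\ge N/(\kappa^2r)$, which gives Assumption 1(1).

By (3.1), for $t>0$ and $m\ne m'$,
$$\|P_m-tP_{m'}\|_F^2\ge(1+t^2)\beta N^2,\qquad\beta=b^2M^2/(\kappa^2r)^2.$$
The entries of $P_m-tP_{m'}$ are at most $1\vee t$ in absolute value. Taking $t=\|P_m\|_1/\|P_{m'}\|_1$ gives $\|Q_m-Q_{m'}\|_1\ge\beta$. Taking $t=s_m/s_{m'}$ gives
$$s_mH^2(p_m,p_{m'})=\sum_e\big(\sqrt{P_m(e)}-\sqrt{tP_{m'}(e)}\big)^2\ge\frac{(1+t^2)\beta N^2}{2(1+\sqrt t)^2}\ge\frac{\beta N^2}8.$$
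Thus $I_l\ge\beta N^2\rho_l/16$. To finish, square (3.2) and use $\gamma_{\min}\le L_{\min}\rho_{\max}^2$, $L_{\min}\le L/M$ and $r\ge2$. ∎

### A.2 The Refinement Step

**Lemma A.1.** *For each $\epsilon\in(0,1)$ there are $\tau,\eta\in(0,1/20]$ as follows. Suppose $H(\hat p,p)\vee H(\hat q,q)\le5\eta H(p,q)$, and the $A(e)$ are independent $\operatorname{Bernoulli}(\lambda p(e))$. Then*
$$\mathbb P\big(\operatorname{LR}(A;\hat p,\hat q)\le0\big)\le e^{-(1-\epsilon)\lambda J(p,q)}.$$

*Proof.* Write $H=H(p,q)$, $J=J(p,q)$ and $a=\epsilon/8$. By concavity and nonnegativity, some $s\in[a,1-a]$ has $J_s(p,q)\ge(1-a)J$. We have $J_s(p,q)=\sum_eF_s(\sqrt{p(e)},\sqrt{q(e)})$, where
$$F_s(x,y)=(1-s)x^2+sy^2-x^{2-2s}y^{2s}\in[0,(x-y)^2].$$

We first show that there is $\beta>0$, depending only on $a$, such that for all nonnegative arguments
$$F_s(x',y')\ge F_s(x,y)-a(x-y)^2-2\beta^{-2}\{(x-x')^2+(y-y')^2\}.\tag{A.1}$$
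This is trivial if $x=y$. By homogeneity, $F_s(x,y)=(x-y)^2\psi(s,x/(x+y))$. The function $\psi$ is continuous on $[a,1-a]\times[0,1]$, because $F_s$ has a double zero on the diagonal. If $|x-x'|+|y-y'|\le\beta|x-y|$, then $|x'-y'|\ge(1-\beta)|x-y|$, and the second argument of $\psi$ changes by at most $\beta/(1-\beta)$. Uniform continuity then gives (A.1) for small $\beta$. In the remaining case, the right side of (A.1) is nonpositive.

Put $p'=(1-\tau)\hat p+\tau\hat q$ and $q'=(1-\tau)\hat q+\tau\hat p$. By joint convexity of $H^2$,
$$H(p',q')\le H(\hat p,\hat q)\le2H,\qquad H(p',p)\vee H(q',q)\le(5\eta+2\sqrt\tau)H.$$
Sum (A.1) over $e$ and use $H^2\le2J$. For a small enough $\tau$ and all $\eta\le\tau$, this gives $J_s(p',q')\ge(1-4a)J=(1-\epsilon/2)J$.

Let $\phi=(q'/p')^s-1$, with $\phi=0$ where $p'=q'=0$. Then $\sum p'\phi=-J_s(p',q')$. Also $\sum(\hat p-p')\phi=\tau\sum(\hat p-\hat q)\phi\le0$, since $\phi$ has the sign of $\hat q-\hat p$. Because $q'/p'\le1/\tau$, we have $\phi\le1/\tau$ and
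$$\hat p\phi^2\le2p'(q'/p'-1)^2\le8(\sqrt{q'}-\sqrt{p'})^2/\tau.$$
Write $p-\hat p=(\sqrt p-\sqrt{\hat p})^2+2\sqrt{\hat p}(\sqrt p-\sqrt{\hat p})$. The Cauchy–Schwarz inequality gives
$$\sum(p-\hat p)\phi\le(25\eta^2/\tau+60\eta/\sqrt\tau)H^2\le\epsilon J/2$$
for small $\eta$. Hence $\sum p\phi\le-(1-\epsilon)J$. Finally,
$$\mathbb P(\operatorname{LR}\le0)\le\mathbb Ee^{-s\operatorname{LR}}=\prod_e\{1+\lambda p(e)\phi(e)\}\le e^{\lambda\sum p\phi}.\qquad∎$$

Put $H_m=\min_{m'\ne m}H(p_m,p_{m'})$. Call a list of $M$ distributions *$\delta$-accurate* if it can be ordered so that its $m$th member is within $H$-distance $\delta H_m$ of $p_m$ for every $m$. For $\delta<1/2$ and distinct $p_m$, this order is unique.

**Lemma A.2.** *Suppose that on an event $\mathcal E$ the full pilot is $\eta$-accurate. Suppose also that on $\mathcal E$, for each $l$, either the pilot without layer $l$ is $\eta$-accurate or $\tilde g_l$ is correct in the order of the full pilot. Then (3.4) holds.*

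*Proof.* Let $\Pi$ be the order of the full pilot, and relabel accordingly. On $\mathcal E$ we have $0.9H_m\le\hat H_m\le1.1H_m$. So step 1 of Algorithm 2 succeeds whenever the leave-one-out list is $\eta$-accurate. If it fails, then $\hat g_l=\tilde g_l$ is correct. If it succeeds, that list is $5\eta$-accurate in the order used.

An error at $l$ on $\mathcal E$ therefore implies that the leave-one-out list is $5\eta$-accurate and that its member matched to $g_l$ fails one of $M-1$ comparisons. The list and its unique matching depend only on the other layers. Condition on them and apply Lemma A.1. ∎

### A.3 Cut-Norm Bounds

A matrix of rank at most $k$ satisfies
$$\|X\|_1\le k\|X\|_\square.\tag{A.2}$$
Indeed, apply Auerbach's lemma and the Hahn–Banach theorem to its column space in $\ell_1$. This gives $X=\sum_{j\le k}u_j(z_j^\top X)$ with $\|u_j\|_1\le1$ and $\|z_j\|_\infty\le1$.

**Lemma A.3.** *There is a constant $C_d$ such that $\operatorname{Def}(X)=XG$, where $G=\sum_jy_jc_j^\top$ is a sum over the pivots and $\sum_j\|c_j\|_1\le C_d$. For every $S$ of rank at most $d$,*
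$$\|S-\operatorname{Def}(X)\|_\square+\|S(I-G)\|_\square\le C_d\|X-S\|_\square.$$

*Proof.* Put $R_j=I-y_jx_j^\top X_{j-1}/a_j$ and $R_j'=I-x_jy_j^\top X_{j-1}^\top/a_j$. Both have $\ell_\infty$ operator norm at most $\beta=1+1/c_0$, and $X_j=X_{j-1}R_j=R_j'^\top X_{j-1}$. The first assertion holds with
$$G=I-R_1\cdots R_k=\sum_{j\le k}(I-R_j)R_{j+1}\cdots R_k.$$
For the second, it suffices to bound $\|X_k\|_\square$ by a multiple of $\|X-S\|_\square$, since $X_k=X(I-G)$. If some $a_j=0$, then $X_k=0$.

Otherwise, for $j\le d+1$ set $\tilde y_j=R_1\cdots R_{j-1}y_j$ and $\tilde x_j=R_1'\cdots R_{j-1}'x_j$. Then $X\tilde y_j=X_{j-1}y_j$ and $\tilde y_j-y_j\in\operatorname{span}(y_1,\dots,y_{j-1})$, and likewise for $\tilde x_j$. Also $X_jy_i=0$ and $x_i^\top X_j=0$ for $i\le j$. It follows that
$$(\tilde x_i^\top X\tilde y_j)_{i,j\le d+1}=\operatorname{diag}(a_1,\dots,a_{d+1}).$$
The matrix $(\tilde x_i^\top S\tilde y_j)$ is singular and differs from this one by at most $\beta^{2d}\|X-S\|_\square$ in each entry. Hence
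$$c_0\|X_k\|_\square\le\min_ja_j\le(d+1)\beta^{2d}\|X-S\|_\square.\qquad∎$$

For a feature $f=(x,y)$, write $u_m(f)=x^\top Q_my\in[-1,1]$.

**Lemma A.4.** *There is an absolute constant $C_0$ such that, for any fixed set $\mathcal S$ of layers, with probability at least $1-e^{-N}$,*
$$\max_f\sum_{l\in\mathcal S}n_l\{v_l(f)-u_{g_l}(f)\}^2\le C_0(N+|\mathcal S|).$$

*Proof.* Fix $f$ and $l$, and call the summand $Y$. Let $k\le n_l$ be the number of edges, so $\mathbb Ek=\lambda_l$. Put $\xi=x^\top A_ly-n_lu_{g_l}(f)$. This is a combination of the $A_l(e)$ with coefficients in $[-4,4]$, and $\mathbb E\xi=0$. If $k=0$ then $Y=0$, and otherwise $Y\le\xi^2/k\le16k$.

For $z\ge32\lambda_l$, Chernoff's bound gives $\mathbb P(Y\ge z)\le\mathbb P(k\ge z/16)\le e^{-z/96}$. For $z<32\lambda_l$, the Chernoff and Bernstein bounds give
$$\mathbb P(Y\ge z)\le\mathbb P(k\le\lambda_l/2)+\mathbb P(\xi^2\ge z\lambda_l/2)\le3e^{-z/256}.$$
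Thus $\mathbb Ee^{Y/512}\le4$ for every value of $\lambda_l$. Independence of the layers, Markov's inequality and a union bound over the $4^N$ features finish the proof. ∎

Let $\pi_{lk}$ be column $k$ of $\rho_lP_{g_l}$, and put
$$S_W=\sum_{l,k}\omega_{lk}\pi_{lk}\pi_{lk}^\top,\qquad\omega_{lk}=\prod_i\{1-\pi_{lk}(i)\}.$$
This matrix is positive semidefinite and has rank at most $d$. Write $\nu=1+\sqrt\Gamma+\Gamma/N$.

**Lemma A.5.** *Under Assumption 1, with probability at least $1-e^{-N}$, we have $\|W-S_W\|_\square\le C_\zeta N\nu$. On the same event, this bound holds when any one layer is omitted from $W$.*

*Proof.* Let $W_{lk}$ be the contribution of $(l,k)$ to $W$. Write $\pi=\pi_{lk}$ and $\mu=\|\pi\|_1\le N\rho_l$, so that $\pi_i\le\mu/(\zeta N)$. For $i\ne j$,
$$\mathbb EW_{lk}(i,j)=\pi_i\pi_j\prod_{h\ne i,j}(1-\pi_h).$$
This differs from $\omega_{lk}\pi_i\pi_j$ by at most $\pi_i\pi_j(\pi_i+\pi_j)e^{2-\mu}$. Including the diagonal,
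$$\|\mathbb EW_{lk}-\omega_{lk}\pi\pi^\top\|_1\le\frac{(2e^2\mu^3+\mu^2)e^{-\mu}}{\zeta N}\lesssim\frac{\min(1,\mu)^2}{\zeta N}.$$
Hence $\|\mathbb EW-S_W\|_1\lesssim\Gamma/\zeta$.

For fixed sign vectors, the variables $Y_{lk}=x^\top W_{lk}y$ satisfy $|Y_{lk}|\le2$ and $\sum\mathbb EY_{lk}^2\le4N\Gamma$. Each edge indicator affects at most two of them. Finner's (1992) inequality gives $\mathbb E\prod F_i\le\prod(\mathbb EF_i^2)^{1/2}$ for nonnegative functions of independent variables, when each variable affects at most two functions. Take $t=1/\{4(1+\sqrt\Gamma)\}$ and use $e^z\le1+z+z^2$ for $|z|\le1$. We obtain
$$\mathbb Ee^{tx^\top(W-\mathbb EW)y}\le e^{8t^2N\Gamma}\le e^{N/2}.$$
A union bound gives $\|W-\mathbb EW\|_\square\le3N/t$ with probability at least $1-e^{-N}$. Finally, one layer contributes at most $2N$ to $\|W\|_1$. ∎

### A.4 Proof of Theorem 3.1

The constants below depend only on $M,K,\zeta$, except for $C$, which also depends on $\epsilon$ and is chosen last. We may assume that $N$ exceeds any such constant, since otherwise $1-Ce^{-N}\le0$. By (3.3), $\Lambda_m\ge C\zeta^2(N+L)/2$.

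Let $R$ be a large constant. Pick one densest layer in each group, and call it an *anchor* if $\lambda_l\ge RN$. Every non-anchor $l\in\mathcal L_m$ has $\lambda_l\le\Lambda_m/2$. Call a run of the pilot *admissible* if it uses all layers or omits one non-anchor. Put $D=C_0(N+L)$, and let $\mathcal E$ be the event that:

- (E1) the bound of Lemma A.4 holds for $\mathcal S=[L]$;
- (E2) in every admissible run, the weights $n_l$ of each group $m$ sum to at least $\Lambda_m/4$;
- (E3) every anchor has $n_l>0$ and $\|A_l/n_l-Q_{g_l}\|_\square\le2\sqrt{C_0/R}$;
- (E4) the conclusion of Lemma A.5 holds.

By Chernoff's bound, (E2) fails with probability at most $(L+M)e^{-\Lambda_{\min}/16}\le e^{-N}$. For (E3), apply Lemma A.4 to the single layer and use $\mathbb P(n_l<RN/2)\le e^{-RN/8}$. Thus $\mathbb P(\mathcal E)\ge1-Ce^{-N}$.

Fix an admissible run and work on $\mathcal E$. In a given round $t$, let $w_{am}$ be the total weight of group $m$ in cell $a$. Put $w_a=\sum_mw_{am}$ and
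$$b_t=\max_a\max_{m\ne m'}\min(w_{am},w_{am'}).$$
By (E1) and the Cauchy–Schwarz inequality, each cell of positive weight satisfies
$$\|\bar A_a-\bar Q_a\|_\square\le\sqrt{D/w_a},\qquad\bar Q_a=\sum_m\frac{w_{am}}{w_a}Q_m.\tag{A.3}$$

**Step 1: some probe separates two mixed groups.** Suppose $b_t\ge C_1D$, where $C_1$ is large. Let cell $a$ attain $b_t$, let $m$ and $m'$ be its heaviest and second heaviest groups, and put $\Delta=Q_m-Q_{m'}$. We show that some probe $x$ satisfies
$$\|\Delta x\|_1\ge c_1,\tag{A.4}$$
where $c_1>0$ does not depend on $R$, $C_1$ or $C$.

*Case (a).* Take $z=z_m$, and let $G$ come from Lemma A.3 applied to $\bar A_a$. Since $w_{am}/w_a\ge1/M$, (A.3) gives
$$\|z^\top\bar Q_aG\|_1\ge\frac\zeta M-\frac1C-\frac{C_d}{\sqrt{C_1}}\ge\frac\zeta{2M}.$$
So some pivot $x$ has $|z^\top\bar Q_ax|\ge\zeta/(2MC_d)$. Since $|z^\top Q_kx|\le1/C$ for $k\ne m$, we get $|z^\top\Delta x|\ge\zeta/(2MC_d)-2/C$. This proves (A.4).

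*Case (b).* Put $\delta=\zeta/\{8K(1+C_d)\}$. We claim that every group $k$ has a matrix $G_k$ as in Lemma A.3, built from probes in $\mathcal X$, with
$$\|Q_k(I-G_k)\|_\square\le\delta.$$
If group $k$ has an anchor, deflate that layer and use (E3) with $R$ large.

Otherwise all its layers have $N\rho_l\le R'=2R/\zeta^2$. As $N\ge2R'$, this gives $S_W\succeq e^{-2R'}\gamma_kP_k^2$. Take $G_k$ from the deflation of $W$. For $\|y\|_\infty\le1$ and $y'=(I-G_k)y$, Lemmas A.3 and A.5 give $y'^\top S_Wy'\lesssim N\nu$. Hence
$$\|Q_ky'\|_1^2\le\frac{N\|P_ky'\|_2^2}{\zeta^4N^4}\lesssim\frac{e^{2R'}\nu}{N^2\gamma_k}\le\frac{e^{2R'}}C,$$
and the claim follows for large $C$.

Now use the identity
$$\Delta=(I-G_m)^\top\Delta(I-G_{m'})+G_m^\top\Delta(I-G_{m'})+\Delta G_{m'}.$$
The matrices $Q_m$ and $Q_{m'}$ are symmetric, so (A.2) and the claim give
$$\frac\zeta{2K}\le\|\Delta\|_\square\le2(1+C_d)\delta+C_d(2+C_d)\max_{x\in\mathcal X}\|\Delta x\|_1.$$
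This proves (A.4).

*Case (c).* We have $\Delta=\Delta UU^\top$ and $\|U^\top\hat U-I\|\le1/4$. Hence $\|\Delta\hat U\|_F\ge\frac34\|\Delta\|_F\ge3\zeta/(4N)$, and some column $u$ of $\hat U$ has $\|\Delta u\|_2\gtrsim1/N$. The entries of $\Delta$ are $O(N^{-2})$ and $\|u\|_2\le5/4$, so $\|\Delta u\|_\infty\lesssim N^{-3/2}$. Therefore $\|\Delta u\|_1\gtrsim N^{-1/2}$.

Let $\bar u$ be $u$ clipped to $[-h,h]$. Then $\|u-\bar u\|_1\le\|u\|_2^2/h$, so $\|\Delta(u-\bar u)\|_1\lesssim1/(Nh)$. Taking $h$ to be a large multiple of $N^{-1/2}$ gives $\|\Delta\bar u\|_1\gtrsim h$. Since $\bar u=\frac12\int_{-h}^h\operatorname{sign}(u-s\mathbf1)\,ds$, (A.4) follows.

**Step 2: some round has $b_t<C_1D$.** Define
$$U_t(f)=\max_a\max_{m\ne m'}\min(w_{am},w_{am'})\{u_m(f)-u_{m'}(f)\}^2\le4b_t.$$
Replacing each $v_l(f)$ in the weighted variance (2.1) by $u_{g_l}(f)$ gives
$$V_t^0(f)=\sum_a\sum_{m<m'}\frac{w_{am}w_{am'}}{w_a}\{u_m(f)-u_{m'}(f)\}^2,$$
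which lies between $U_t(f)/2$ and $M^3U_t(f)/2$. Centering within cells is an orthogonal projection for the weighted inner product. Thus (E1) gives $|\sqrt{V_t}-\sqrt{V_t^0}|\le\sqrt D$, and so
$$U_t(f)/4-D\le V_t(f)\le M^3U_t(f)+2D.\tag{A.5}$$

The clustering in round $t$ has cost at most $2tD$. To see this, draw one center from each true group with probability proportional to $n_l$. The expected cost of assigning each group to its center is twice the weighted within-group variance, and that variance is at most $tD$ by (E1). Hence $V_t(f_s)\le2TD$ for $s\le t$, and by (A.5),
$$U_t(f_s)\le(8T+4)D\qquad(s\le t).\tag{A.6}$$

Suppose $b_t\ge C_1D$. With $x$ from Step 1 and $y=\operatorname{sign}(\Delta x)$, we have $U_t(x,y)\ge c_1^2b_t$. Therefore
$$V_t(f_{t+1})\ge c_0(c_1^2b_t/4-D).\tag{A.7}$$
For large $C_1$, (A.5) now gives $U_t(f_{t+1})\ge c_2b_t$ with $c_2=c_0c_1^2/(8M^3)$. So there are a cell $a$ and groups $k\ne k'$ with
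$$\min(w_{ak},w_{ak'})\ge c_2b_t/4,\qquad\{u_k(f_{t+1})-u_{k'}(f_{t+1})\}^2\ge c_2.$$
By (A.6), for every $s\le t$ and for large $C_1$,
$$\{u_k(f_s)-u_{k'}(f_s)\}^2\le\frac{32T+16}{c_2C_1}<c_2.$$
Thus $f_{t+1}$ separates, at level $c_2$, a pair of groups that no earlier feature separates. There are $T$ pairs and $T+1$ rounds, so some round has $b_t<C_1D$.

**Step 3: the pilot is accurate.** In that round, $V_t(f_{t+1})\le(4M^3C_1+2)D$ by (A.5). The selected round obeys the same bound. By (A.7), it has $b_t\le C_2D$ for a constant $C_2$.

By (E2), each group has weight above $MC_2D$ when $C$ is large. It therefore has weight above $b_t$ in some cell, and no two groups can do so in the same cell. This matches groups and cells bijectively. After relabeling, $w_{am}\le C_2D$ for $a\ne m$, and cell $m$ has weight at least $\Lambda_m/8$. By (A.3), Lemma A.3 and (A.2),
$$\|\hat Q_m-Q_m\|_1\lesssim\|\bar A_m-Q_m\|_\square\lesssim\sqrt{D/\Lambda_m}.$$
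Finally, $H^2(\hat p_m,p_m)\le\|\hat p_m-p_m\|_1\le4\|\hat Q_m-Q_m\|_1$ and $H_m\ge\zeta/8$. So every admissible run is $\eta$-accurate when $C$ is large.

**Step 4: anchors have correct pilot labels.** For large $R$ and $C$, the errors in (E3) and in $\hat Q_m$ are each at most $c_0\zeta/(16K)$. For an anchor $l\in\mathcal L_m$ and $m'\ne m$, this gives
$$\operatorname{AN}(A_l-n_l\hat Q_m)\le\frac{c_0\zeta n_l}{8K},\qquad\operatorname{AN}(A_l-n_l\hat Q_{m'})\ge\frac{3c_0\zeta n_l}{8K}.$$
Hence $\tilde g_l=m$. Lemma A.2 completes the proof. ∎

### A.5 Proof of Theorem 3.2

We use the Hellinger analysis of sieve likelihoods (Wong and Shen, 1995). Put $B=K^2N^2L$. A partition of the nodes into at most $K$ classes divides the pairs $e$ into blocks. Give each nonempty block an integer weight in $[0,B]$, not all zero, spread it uniformly over the block, and normalize. Let $\mathcal Q$ be the set of distributions so obtained. Then $|\mathcal Q|\le K^N(B+1)^{K^2}$.

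On a set $\mathcal S$ of layers, the pilot $(\hat p,\tilde g)$ maximizes
$$\ell(q,h)=\sum_{l\in\mathcal S}\ \sum_{e:A_l(e)=1}\log q_{h_l}(e)$$
over $q\in\mathcal Q^M$ and $h\in[M]^{\mathcal S}$.

Rounding the block masses of $p_m$ up to multiples of $1/B$ and normalizing gives $q_m\in\mathcal Q$ with $p_m\le(1+K^2/B)q_m$. There are at most $N^2L$ edges, so $\ell(\hat p,\tilde g)\ge\ell(p,g)-1$. For fixed $(q,h)$,
$$\mathbb Ee^{\{\ell(q,h)-\ell(p,g)\}/2}=\prod_{l,e}\Big\{1+\lambda_l\Big(\sqrt{p_{g_l}(e)q_{h_l}(e)}-p_{g_l}(e)\Big)\Big\}\le e^{-\frac12\sum_l\lambda_lH^2(p_{g_l},q_{h_l})}.$$
Apply Markov's inequality and a union bound over all $(q,h)$ and the $L+1$ sets $\mathcal S$ used by Algorithm 2. With probability at least $1-e^{-D_*}$, every run satisfies
$$\sum_{l\in\mathcal S}\lambda_lH^2(p_{g_l},\hat p_{\tilde g_l})\le C'D_*,\tag{A.8}$$
where $C'$ is an absolute constant.

By (3.5), $\Lambda_mH_m^2\ge C_\epsilon D_*$. Take $C_\epsilon=2C'/\eta^2$. If a run retains at least half of every $\Lambda_m$, then (A.8) gives $\min_aH(p_m,\hat p_a)\le\eta H_m$ for every $m$. The minimizers are distinct because $\eta<1/2$, so the run is $\eta$-accurate.

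This covers the full run and the omission of any layer with $\lambda_l\le\Lambda_{g_l}/2$. For any other layer, (A.8) for the full run gives $H(p_{g_l},\hat p_{\tilde g_l})\le\eta H_{g_l}$, so its pilot label is correct. Lemma A.2 applies. ∎

### A.6 Proofs of Theorem 3.3 and Corollary 3.1

*Proof of Theorem 3.3(1).* We use the tilting argument of Shannon, Gallager and Berlekamp (1967). Fix a sparse layer. Write $\lambda=\lambda_l$, $p=p_m$, $q=p_{m'}$, $J=J(p,q)$ and $a=\epsilon/19$. Let $s$ minimize the convex function $\varphi(s)=\sum p^{1-s}q^s$ on $[a,1-a]$, and put $w=p^{1-s}q^s$. Let $\mathbb P_p,\mathbb P_q,\mathbb P_w$ be the product Bernoulli laws with means $\lambda p,\lambda q,\lambda w$.

If $\varphi'(s)>0$, then $s=a$, and convexity with $\varphi\le1$ gives $\varphi'(s)\le J/(1-a)$. In every case, therefore,
$$\sum\{w\log(w/p)-w+p\}=s\varphi'(s)+1-\varphi(s)\le(1+2a)J.$$
The Kullback–Leibler divergence of $\operatorname{Bernoulli}(x)$ from $\operatorname{Bernoulli}(y)$ is at most $x\log(x/y)-x+y+(x-y)^2/(1-y)$. Since $\lambda^2(w-p)^2\le4a\lambda(\sqrt p-\sqrt q)^2$, we obtain $\operatorname{KL}(\mathbb P_w\|\mathbb P_p)\le(1+18a)\lambda J$. By symmetry, the same holds for $\mathbb P_q$.

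Let $\ell_p=\log(d\mathbb P_w/d\mathbb P_p)$, and define $\ell_q$ likewise. On $(0,1/2]$, differences of logits are at most twice the differences of logarithms. Also $z^s\log^2z\le C_a(\sqrt z-1)^2$ for $z>0$. Hence
$$\operatorname{Var}_w(\ell_p-\ell_q)\le4\lambda\sum_{w>0}w\log^2(q/p)\le8C_a\lambda J.$$
By Jensen's inequality,
$$\sum_A\min\{\mathbb P_p(A),\mathbb P_q(A)\}\ge e^{-\mathbb E_w\max(\ell_p,\ell_q)}\ge e^{-(1+18a)\lambda J-\sqrt{8C_a\lambda J}}\ge c_\epsilon e^{-(1+\epsilon)\lambda J}.$$
This is the testing bound.

Let $r_l=1-\max_m\mathbb P(g_l=m\mid A_l)$. The testing bound for the closest pair gives $\sum_l\mathbb Er_l\ge R_*$. Fix a permutation, and let $X$ count the errors under it. Given the data, these errors are independent, with probabilities at least $r_l$. The $r_l$ are themselves independent, so
$$\mathbb Ee^{-X}\le\prod_l\{1-(1-e^{-1})\mathbb Er_l\}\le e^{-5R_*/8}.$$
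Thus $\mathbb P(X\le R_*/2)\le e^{-R_*/8}$. Sum over the permutations. ∎

*Proof of Theorem 3.3(2).* The argument is a second-moment calculation, as in Lei, Zhang and Zhu (2024, Theorem 4.1). Under a reference law, give every off-diagonal pair in layer $l\in\mathcal S$ the probability $\bar\rho_l=\rho_l/(1+\theta)$, and leave everything else unchanged. Put $\alpha_l=\theta^2\bar\rho_l/(1-\bar\rho_l)\le2\theta^2\rho_l$. Given the labels, with independent uniform signs $\xi_i$,
$$1+\chi^2=\prod_{m=1}^2\mathbb E\prod_{l\in\mathcal L_m}\prod_{i<j}(1+\alpha_l\xi_i\xi_j)\le\prod_{m=1}^2\Big(1-N\sum_{l\in\mathcal L_m}\alpha_l\Big)^{-1/2}\le1+x.$$
Here we used $\mathbb E\exp\{\alpha(\sum_i\xi_i)^2/2\}\le(1-N\alpha)^{-1/2}$ for $N\alpha<1$. The total variation distance is therefore at most $\sqrt x/2$.

Under the reference law, the data are independent of the coins. For each permutation, the number of errors in $\mathcal S$ then dominates a $\operatorname{Binomial}(|\mathcal S|,1/2)$ variable. Hoeffding's inequality and a union bound finish the proof. ∎

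*Proof of Corollary 3.1.* Put $S=\sum_l\min(\lambda_l,N)$. Either sufficient condition implies $S/L\to\infty$, so $S\gg N+L$. Each group's part of this sum has mean $S/M$ and variance at most $NS$. Hence (3.3) holds with probability tending to one. Both positive statements now follow from (3.4) and $I_l\ge\lambda_lJ_*$, where $J_*\asymp1$.

If $L^{-1}\sum_le^{-\lambda_l}\not\to0$, then along a subsequence a fixed fraction of the layers have bounded $\lambda_l$. These layers are eventually sparse, so $R_*\gtrsim L$, and Theorem 3.3(1) excludes consistency. For the last statement, layers that are not sparse have $\lambda_l\gtrsim N^2$ and contribute at most $Le^{-cN^2}=o(1)$ to the sum. Thus $R_*\to\infty$, and Theorem 3.3(1) excludes exact recovery. ∎
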